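\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\rr}{\mathbb R}
\newcommand{\cc}{\mathbb C}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Resonances in position estimation from range measurements\\
with a time-varying bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamel, Hua and Samson proved that persistent excitation ensures uniform
observability of the Linear Time-Varying (LTV) system used to estimate a
position from ranges, when the velocity bias is constant. We let the bias obey
any known constant-coefficient linear differential equation that admits
constants and is the same on each axis. The input is only assumed bounded and
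measurable. A derivative-free excitation condition is shown to be necessary.
If it holds and the input is recurrent (for instance almost periodic), there
are $d$ real numbers such that uniform observability holds for every bias
model, of any order, that does not resonate with them. Here $d$ is the
codimension of the affine hull of the source points. Thus, for such an input
and one source in space, at most $15$ frequencies of a constant-plus-sinusoid
bias can destroy uniform observability. Without recurrence, a
window-by-window version holds for models of bounded size at a fixed distance
from resonance. Excitation alone suffices for biases with real modes, and for
piecewise polynomial inputs with bounded degree and a dwell time.
\end{abstract}

\section{Introduction}

This note has two parts. Section~\ref{sec:ltv} concerns LTV systems with a
constant state matrix. When the eigenvalues are real, persistent excitation
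(p.e.) of the output matrix implies uniform observability \cite{HS17,HHS20},
and Berkane \cite[Theorem 11]{Ber26} has shown that p.e.\ on each eigenspace
is necessary and sufficient. A counterexample in \cite{HHS20} shows that
complex eigenvalues can defeat this test. We prove that, for a recurrent output
matrix and a state of dimension $N$, they can do so only through $N(N-1)/2$
resonant frequencies at most. Section~\ref{sec:range} contains the main result,
Theorem~\ref{main}. It extends Lemma 4.2 of \cite{HS17}, whose corrected proof
is the subject of \cite{HHS20}, from a constant velocity bias to biases with
arbitrary exponential, polynomial and oscillating modes, such as tidal
currents. Examples at the end of that section show how far the theorem is
sharp.

Single-range estimation with a constant current was studied in
\cite{BSO11,IDP16}, and its inertial counterpart in \cite{SBT25}. The state
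augmentation that we use comes from \cite{TBD20,BTHD23}. The closest work is
\cite{Ber26}, which gives an exact excitation condition for range measurements
of an integrator chain, under regularity assumptions on the input. Its
reduction of a cascade to the hidden state is valid for any spectrum, but its
excitation test requires a real one. Our contribution is mainly the treatment
of oscillating modes, for which p.e.\ is not sufficient in general. We show
that the exceptions are governed by at most three numbers when the body moves
in space, whatever the order of the bias model. These numbers are constant for
a recurrent input, and may change from one observation window to another
otherwise.

\section{Uniform observability of a LTV system with oscillating modes}
\label{sec:ltv}

Let $A$ and $C$ be bounded and measurable on $[0,+\infty)$, and let $\Phi$ be
the transition matrix of
\begin{equation}\label{ltv}
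\dot X=A(t)X+B(t)U,\qquad Y=C(t)X,\qquad X\in\rr^N .
\end{equation}

\begin{definition}[uniform observability]
System \eqref{ltv} is uniformly observable (u.o.) when, for some $T,\gamma>0$
and all $t\ge0$,
\[
W(t,t+T):=\frac1T\int_t^{t+T}\Phi^\top(s,t)C^\top(s)C(s)\Phi(s,t)\,ds
\ \ge\ \gamma I .
\]
\end{definition}

We use the classical method of limiting systems \cite{Art82}. Functions given
on $[0,+\infty)$ are extended by zero. A \emph{limit} of a bounded measurable
function $f$ is a weak-$*$ limit in $L^\infty(\rr)$ of translates
$f(t_k+\cdot)$ with $t_k\to+\infty$. Closed balls of $L^\infty$ are weak-$*$
compact and metrizable, so limits exist. The \emph{hull} of $f$ consists of its
limits and of the translates $f(t+\cdot)$, $t\ge0$. It is compact, and every
limit of one of its elements is a limit of $f$. Weak-$*$ convergence of a
bounded sequence implies locally uniform convergence of the primitives that
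vanish at $0$.

We call $f$ \emph{recurrent} if some limit $f^\circ$ of $f$ is a limit of every
element of the hull. Periodic and Bohr almost periodic functions are recurrent,
with $f^\circ$ their natural extension to $\rr$. They remain so after addition
of a term that tends to zero.

The first lemma collects two standard facts. Dominant-term arguments like (b)
are used in \cite{HS17,HHS20,SBT25,Ber26}.

\begin{lemma}\label{standard}
(a) Let $G_T(\theta)$, $T>0$, be symmetric matrices that are nondecreasing in
$T$ and continuous in $\theta$ on a compact space. If for each $\theta$ some
$G_T(\theta)$ is positive definite, then there are $T,\gamma>0$ such that
$G_T(\theta)\ge\gamma I$ for all $\theta$.

(b) Let $F$ be a square matrix, $x\neq0$ and $t_k\to+\infty$. Along a
subsequence, and for suitable $c_k>0$, the vectors $c_ke^{Ft_k}x$ converge to a
nonzero sum of complex eigenvectors of $F$ whose eigenvalues are distinct and
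have the same real part.
\end{lemma}

\begin{proof}
(a) The open sets $\{\theta:G_k(\theta)>I/k\}$ increase with the integer $k$
and cover the space.

(b) Write $e^{Ft}x=\sum_\lambda e^{\lambda t}P_\lambda(t)$ with nonzero vector
polynomials $P_\lambda$. Their leading coefficients are eigenvectors. Let
$\sigma$ be the largest $\operatorname{Re}\lambda$ in the sum, and $j$ the
largest degree of a $P_\lambda$ with $\operatorname{Re}\lambda=\sigma$. Take
$c_k=t_k^{-j}e^{-\sigma t_k}$ and a subsequence along which all the factors
$e^{it_k\operatorname{Im}\lambda}$ converge.
\end{proof}

The next lemma assigns a ``highest frequency'' to functions that need not have
any Fourier expansion. Let $\mathcal P$ be the ring of finite sums
$\sum_\omega e^{i\omega t}P_\omega(t)$, with $\omega$ real and $P_\omega$ a
complex polynomial. This representation is unique. By analyticity, a nonzero
element of $\mathcal P$ is nonzero almost everywhere. Functions that agree
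almost everywhere are identified.

\begin{lemma}[leading frequency]\label{leading}
Let $f_1,\dots,f_k:\rr\to\cc^m$ be measurable, and
$\mathcal F:=\mathcal Pf_1+\dots+\mathcal Pf_k$. There is a map
$L:\mathcal F\to\rr\cup\{-\infty\}$ with the following properties.
\begin{itemize}
\item[\bf L1:] $L(f)=-\infty$ if and only if $f=0$.
\item[\bf L2:] $L(e^{i\omega t}Pf)=\omega+L(f)$ for every real $\omega$ and
every nonzero polynomial $P$.
\item[\bf L3:] If the largest value of $L$ on the terms of a finite sum is
attained by only one term, then it is the value of $L$ on the sum.
\end{itemize}
\end{lemma}

\begin{proof}
Reorder the functions so that $f_1,\dots,f_h$ is a maximal subfamily that is
linearly independent over $\mathcal P$. For each $j>h$ there is a nonzero
$\phi_j\in\mathcal P$ with $\phi_jf_j\in\mathcal Pf_1+\dots+\mathcal Pf_h$.
Let $\phi$ be the product of the $\phi_j$. For every $f\in\mathcal F$ there is
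then a unique $c(f)\in\mathcal P^h$ such that
$\phi f=\sum_{j\le h}c_j(f)f_j$. The map $c$ is $\mathcal P$-linear. It is
injective because $\phi\ne0$ almost everywhere. Define $L(f)$ as the largest
$\omega$ that occurs in a component of $c(f)$, and $L(0):=-\infty$. The three
properties hold for the largest frequency of a vector of $\mathcal P^h$, and
hence for $L$.
\end{proof}

The map $L$ is a valuation up to sign. By {\bf L1}--{\bf L3}, nonzero functions
with distinct values of $L$ are linearly independent over $\cc$. This way of
bounding the number of values by a dimension is standard for function fields;
see \cite[Proposition 3.1]{BCZ17}.

\begin{proposition}[eigenvector test away from resonance]\label{hautus}
Let $C$ be bounded and measurable, with $C^\top C$ recurrent. There are real
numbers $\nu_1,\dots,\nu_N$, depending on $C$ only, with the following
property. Let $A$ be any constant matrix such that no nonzero difference of two
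of its eigenvalues has the form $i(\nu_j-\nu_k)$. Then \eqref{ltv} is u.o.\ if
and only if there are $\delta,\mu>0$ such that
\begin{equation}\label{eig}
\frac1\delta\int_t^{t+\delta}|C(s)x|^2ds\ge\mu|x|^2
\end{equation}
for all $t\ge0$ and all complex eigenvectors $x$ of $A$.
\end{proposition}

\begin{proof}
Necessity follows from $|Ce^{As}x|=e^{s\operatorname{Re}\lambda}|Cx|$ when
$Ax=\lambda x$.

Put $S:=C^\top C$ and apply Lemma~\ref{leading} to the columns of $S^\circ$.
On the space $\{S^\circ(\cdot)x:x\in\cc^N\}$, the map $L$ takes at most $N$
finite values. Choose $\nu_1,\dots,\nu_N$ so as to include them.

Assume that \eqref{eig} holds and that the system is not u.o. Apply
Lemma~\ref{standard}(a) to $\int_0^Te^{A^\top s}S'(s)e^{As}ds$, with $S'$
ranging over the hull of $S$. For some $S'$ all these matrices are singular.
Their kernels decrease with $T$, so they share a vector $x\neq0$. Since
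$S'\ge0$, we have $S'(s)e^{As}x=0$ for almost all $s\ge0$. Choose
$t_k\to+\infty$ with $S'(t_k+\cdot)\to S^\circ$. Passing to the limit in
$S'(t_k+s)e^{As}(c_ke^{At_k}x)=0$ with Lemma~\ref{standard}(b), we obtain
\[
\sum_\omega e^{i\omega s}S^\circ(s)x_\omega=0,\qquad
Ax_\omega=(\sigma+i\omega)x_\omega,\quad x_\omega\ne0,
\]
where the sum is finite and nonempty. Inequality \eqref{eig} is linear in $S$
and passes to $S^\circ$, so no term is zero. By {\bf L1}--{\bf L3}, there are
$\omega\ne\omega'$ with
$\omega+L(S^\circ x_\omega)=\omega'+L(S^\circ x_{\omega'})$. This contradicts
the assumption on $A$.
\end{proof}

\noindent{\bf Remark}: It is suggested in \cite{HHS20} that p.e.\ generically
entails uniform observability. Proposition~\ref{hautus} proves this for constant
$A$ and recurrent $C^\top C$. Indeed, the excluded matrices lie in the proper
algebraic sets
$\det\big(A\otimes I-I\otimes A-i(\nu_j-\nu_k)I\big)=0$, $\nu_j\ne\nu_k$.
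For $N=2$, at most one oscillation frequency is excluded. The output matrix in
the counterexample of \cite{HHS20} therefore gives a u.o.\ system with every
constant $A$ whose eigenvalues do not have imaginary parts $\pm1$. The form of
the non-resonance assumption recalls the condition of Kalman, Ho and Narendra
for periodic sampling \cite{KHN63}.

\section{Extension of Lemma 4.2 in \cite{HS17}}\label{sec:range}

A body at position $x\in\rr^n$ measures $y_j=\frac12|x-z_j|^2$ for known source
points $z_1,\dots,z_l$. We place the origin at a point $\sum_j\alpha_jz_j$ with
$\sum_j\alpha_j=1$, and set
\[
Z:=[z_1\ \dots\ z_l],\qquad E:=\ker Z^\top,\qquad d:=\dim E .
\]
Then $\frac12|x|^2=\sum_j\alpha_j(y_j-\frac12|z_j|^2)$ and
$z_j^\top x=\frac12|x|^2+\frac12|z_j|^2-y_j$ are both measured. For a fixed
integer $r\ge1$, and with $\partial:=d/dt$, the motion obeys
\begin{equation}\label{motion}
\partial^rx=u+a,\qquad \chi(\partial)a=0 .
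\end{equation}
The input $u$ is known, the bias $a$ is unknown, and $\chi$ is a known real
monic polynomial. Velocity measurements correspond to $r=1$ and acceleration
measurements to $r=2$. When $r=1$ we assume $\chi(0)=0$, so that constant
biases are allowed.

Let $\Lambda$ be the set of roots of $s^r\chi(s)$, and $\mathcal E$ the space
of complex scalar solutions of $\partial^r\chi(\partial)f=0$. It contains $t$
and $1,\dots,t^{r-1}$. Let $\psi(s)=\sum_{k=0}^\kappa\psi_ks^k$ be a real monic
polynomial, with roots in $\Lambda+\Lambda$, such that $\psi(\partial)$
annihilates all products of two elements of $\mathcal E$. The minimal
annihilator is one possible choice. We call $(\chi,\psi)$ a \emph{model}. Its
\emph{size} is the largest of the two degrees and of the numbers $|\lambda|$,
$\lambda\in\Lambda$.

With $\xi:=(x,\dots,\partial^{r-1}x,a,\dots,\partial^{\deg\chi-1}a)$, equation
\eqref{motion} reads $\dot\xi=F\xi+B_0u$, $x=H\xi$, where $F$ is the block
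companion matrix of $s^r\chi(s)$. Following \cite{TBD20,BTHD23}, put
\[
Q_0:=H^\top H,\qquad Q_{k+1}:=F^\top Q_k+Q_kF,\qquad
\eta_k:=\tfrac12\xi^\top Q_k\xi .
\]
The number $\zeta^\top Q_k\xi$ is the $k$th derivative at $0$ of
$(He^{Ft}\zeta)^\top He^{Ft}\xi$. The annihilation property of $\psi$ is thus
equivalent to $\sum_k\psi_kQ_k=0$. It follows that
$X:=(\xi,\eta_0,\dots,\eta_{\kappa-1})$ satisfies the LTV system
\begin{equation}\label{lift}
\left\{
\begin{array}{l}
\dot\xi=F\xi+B_0u,\\[2pt]
\dot\eta_k=\eta_{k+1}+u^\top(t)B_0^\top Q_k\xi\quad(0\le k<\kappa),
\qquad \eta_\kappa=-\sum_{k<\kappa}\psi_k\eta_k,\\[2pt]
Y=(\eta_0,\ Z^\top H\xi).
\end{array}\right.
\end{equation}
For $r=1$, $\chi=s$ and $\psi=s^3$, the state is
$(x,a,\frac12|x|^2,a^\top x,|a|^2)$. This is the system of \cite{HHS20}, up to
constant changes of state and output coordinates.

Let $w(t):=\int_0^tu$. Our p.e.\ condition is that, for some $\delta,\mu>0$,
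\begin{equation}\label{pe}
\min_{c_0,c_1\in\rr}\ \frac1\delta\int_t^{t+\delta}
\big(b^\top w(s)-c_0-c_1s\big)^2ds\ \ge\ \mu|b|^2
\qquad\text{for all }t\ge0,\ b\in E .
\end{equation}

\begin{definition}[resonance]
A model resonates with $\nu\in\rr^d$ if, for some
$\lambda,\lambda',\lambda''\in\Lambda$ and some indices $j,k$, one of the
equalities
\begin{equation}\label{res}
\lambda'-\lambda=i(\nu_j-\nu_k),\qquad\qquad
\lambda'+\lambda''-\lambda=i\nu_j
\end{equation}
holds with both sides nonzero. It is $\varepsilon$-detuned from $\nu$ if, in
every instance of \eqref{res} with both sides nonzero, the two sides are at
distance at least $\varepsilon$.
\end{definition}

\begin{theorem}\label{main}
Let $u$ be measurable, with $|u|\le\bar u$. If \eqref{lift} is u.o.\ for some
model, then \eqref{pe} holds. Conversely, \eqref{pe} has the following
consequences.
\begin{itemize}
\item[(i)] If $u$ is recurrent, there is one vector $\nu\in\rr^d$ such that
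\eqref{lift} is u.o.\ for every model, of any size, that does not resonate with
$\nu$.
\item[(ii)] For any $K,\varepsilon>0$ there are $T,\gamma>0$, depending only on
$K,\varepsilon,r,Z,\bar u,\delta,\mu$, with the following property. For each
$t\ge0$ there is $\nu(t)\in\rr^d$ such that $W(t,t+T)\ge\gamma I$ for every
model of size at most $K$ that is $\varepsilon$-detuned from $\nu(t)$.
\item[(iii)] System \eqref{lift} is u.o.\ for every model with
$\Lambda\subset\rr$.
\item[(iv)] If $u$ is piecewise polynomial, with bounded degrees and with pieces
whose lengths have a positive lower bound, then \eqref{lift} is u.o.\ for every
model.
\end{itemize}
\end{theorem}

Recurrence is assumed only in (i). In cases (i), (iii) and (iv), the Riccati
observer for \eqref{lift}, with bounded and uniformly positive definite
weights, converges globally and exponentially; see \cite[Lemma 2.6]{HS17} and
\cite[Remark 4]{Ber26}. The constants $T$ and $\gamma$ come from a compactness
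argument and are not explicit.

\begin{corollary}[constant plus sinusoidal bias]\label{tide}
Let $r=1$ and $\chi(s)=s(s^2+\omega^2)$ with $\omega>0$. If $u$ is bounded,
recurrent and satisfies \eqref{pe}, then \eqref{lift} is u.o.\ for all but at
most $d(d+2)$ values of $\omega$.
\end{corollary}

\begin{proof}
Here $\Lambda=\{0,\pm i\omega\}$. Resonance requires $|\nu_j-\nu_k|$ to equal
$\omega$ or $2\omega$, or $|\nu_j|$ to equal $\omega$, $2\omega$ or $3\omega$.
This gives at most $d(d-1)+3d$ values.
\end{proof}

In the same way, for these models, (ii) excludes on each window at most
$d(d+2)$ intervals of values of $\omega$, each of length at most
$2\varepsilon$.

We prepare the proof of the theorem with three lemmas. Call a function $v$
\emph{flat} if $b^\top v$ is almost everywhere constant for some nonzero
$b\in E$.

\begin{lemma}\label{flat}
A bounded measurable $u$ satisfies \eqref{pe} if and only if none of its limits
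is flat. If moreover $\dot u$ is bounded and uniformly continuous, this is
equivalent to the condition of \cite{HHS20}: for some $\delta,\mu>0$,
\begin{equation}\label{oldpe}
ZZ^\top+\frac1\delta\int_t^{t+\delta}\dot u(s)\dot u^\top(s)\,ds\ge\mu I
\qquad\text{for all }t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Primitives converge locally uniformly, so \eqref{pe} passes to the limits of
$u$, which are therefore not flat. If \eqref{pe} fails, there are $t_k\ge0$ and
unit vectors $b_k\in E$ such that the $L^2(t_k,t_k+k)$ distance from
$b_k^\top w$ to the affine functions tends to zero. Along a subsequence,
$b_k\to b$ and $u(t_k+k/2+\cdot)\to v$. The primitive of $b^\top v$ is affine
on every bounded interval, so $v$ is flat.

Under the additional assumption, convergent sequences of translates converge
locally in $C^1$, by the Arzel\`a--Ascoli theorem. The same argument, applied
to $\int(b^\top\dot u)^2$, shows that no limit is flat exactly when
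\eqref{oldpe} holds on $E$. Finally, \eqref{oldpe} on $E$ implies \eqref{oldpe}
on $\rr^n$ with a smaller $\mu$, because $\dot u$ is bounded and $ZZ^\top$ is
positive definite on $E^\perp$.
\end{proof}

Lemma 4.2 of \cite{HS17} is thus a special case of (iii), when it is read with
the standing assumption of \cite[Section 2]{HHS20}, which bounds $\ddot u$.
A bound on $\dot u$ alone would not make \eqref{oldpe} sufficient. To see this,
take one source in the plane $\rr^2\simeq\cc$, $r=1$, $a=0$ and
$x=(1+t)^{-2}e^{i(1+t)^2/2}$. Then
$\dot u=-e^{i(1+t)^2/2}+O((1+t)^{-2})$ satisfies \eqref{oldpe}, but $u\to0$ and
\eqref{pe} fails.

For a bounded input $v$, let $G_T(v)$ be the matrix $TW(0,T)$ of \eqref{lift}
with $u$ replaced by $v$. Call $v$ \emph{blind} for the model if $G_T(v)$ is
singular for every $T$. Let $p_v$ be the $r$-fold primitive of $v$ with zero
initial data. Let $E_\cc:=E+iE$, and let $\mathcal Q$ be the finite-dimensional
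space of $E_\cc$-valued functions with components in $\mathcal E$.
Transposition never involves conjugation.

\begin{lemma}\label{blind}
(a) For fixed degrees of $\chi$ and $\psi$, the matrix $G_T(v)$ is jointly
continuous in their coefficients and in $v$, for the weak-$*$ topology on a
ball.

(b) System \eqref{lift} is u.o.\ if and only if no element of the hull of $u$
is blind.

(c) An input $v$ is blind if and only if some nonzero $q\in\mathcal Q$
satisfies, in the sense of distributions,
\begin{equation}\label{relation}
\psi(\partial)(q^\top p_v)=0\quad\text{on }(0,+\infty).
\end{equation}
\end{lemma}

\begin{proof}
Let $(\xi,\eta)$ solve the homogeneous system, in which $\dot\xi=F\xi$ and the
equations for $\eta$ are those of \eqref{lift} with $u=v$. Let $\zeta$ solve
$\dot\zeta=F\zeta+B_0v$, $\zeta(0)=0$, so that $H\zeta=p_v$. The functions
$\zeta^\top Q_k\xi$ satisfy the same equations as the $\eta_k$ and vanish at
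$0$. Hence, with $q:=He^{Ft}\xi(0)$,
\begin{equation}\label{output}
Y=(q^\top p_v+\rho,\ Z^\top q),\qquad
\psi(\partial)\rho=0,\quad\partial^k\rho(0)=\eta_k(0)\ \ (k<\kappa).
\end{equation}
This proves (a). Since $TW(t,t+T)=G_T(u(t+\cdot))$, a uniform lower bound on
$W$ extends by continuity to the hull. Lemma~\ref{standard}(a) gives the
converse, and (b) follows.

The kernels of $G_T(v)$ decrease with $T$. So $v$ is blind exactly when some
nonzero initial state, which may be taken complex, gives $Y=0$ on
$[0,+\infty)$. Initial states correspond bijectively to pairs
$(q,\rho)\in\mathcal E^n\times\ker\psi(\partial)$. By \eqref{output}, $Y=0$
means that $q\in\mathcal Q$ and $\rho=-q^\top p_v$. Such a pair is nonzero
exactly when $q\ne0$, which proves (c).
\end{proof}

\begin{lemma}\label{reduction}
Let $v$ be blind, and let $v_*$ be any limit of $v$ that is not flat. There are
$\sigma\in\rr$ and a finite nonempty set $\Omega\subset\rr$ such that
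\begin{equation}\label{trig}
\sum_{\omega\in\Omega}e^{i\omega t}f_\omega(t)=0\quad\text{on }\rr,
\qquad f_\omega=g_\omega^\top p_{v_*}+\rho_\omega\ne0,
\end{equation}
with $g_\omega\in E_\cc$ and polynomials $\rho_\omega$. Moreover
$\sigma+i\omega\in\Lambda+\Lambda$ for all $\omega\in\Omega$, and
$\sigma+i\omega\in\Lambda$ whenever $g_\omega\ne0$.
\end{lemma}

\begin{proof}
Take $q$ as in \eqref{relation}. Leibniz' formula reads
$\psi(\partial)(fq)=\sum_j\frac1{j!}(\partial^jf)\,\psi^{(j)}(\partial)q$.
Its left side vanishes for $f=1,t,\dots,t^{r-1}$, because these functions
belong to $\mathcal E$. By induction, $\psi^{(j)}(\partial)q=0$ for $j<r$.
Therefore
\begin{equation}\label{leibniz}
\psi(\partial)(q^\top p_v)
=\sum_{j\ge r}\frac1{j!}(\partial^{j-r}v)^\top\psi^{(j)}(\partial)q .
\end{equation}
The right side no longer involves the possibly unbounded function $p_v$. It is
linear in $q$ and commutes with simultaneous translation of $v$ and $q$. Its
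value on a test function $\varphi$ is
\[
\int v^\top\sum_{j\ge r}\frac1{j!}(-\partial)^{j-r}
\big(\varphi\,\psi^{(j)}(\partial)q\big)\,dt ,
\]
which is jointly continuous for bounded weak-$*$ convergence of $v$ and
convergence of $q$ in $\mathcal Q$.

Choose $t_k\to+\infty$ with $v(t_k+\cdot)\to v_*$. Apply
Lemma~\ref{standard}(b) to the operator $\partial$ on $\mathcal Q$. Along a
subsequence,
\[
c_k\,q(t_k+\cdot)\ \to\ q_*=\sum_\omega e^{(\sigma+i\omega)t}g_\omega\ne0,
\]
with $g_\omega\in E_\cc$ and $\sigma+i\omega\in\Lambda$. The translated
relation \eqref{relation} holds on $(-t_k,+\infty)$. Hence, by \eqref{leibniz},
$\psi(\partial)(q_*^\top p_{v_*})=0$ on all of $\rr$. Thus $q_*^\top p_{v_*}$
is an exponential polynomial with exponents in $\Lambda+\Lambda$. Since $v_*$
is bounded, $e^{-\sigma t}q_*^\top p_{v_*}=O(|t|^r)$ as $t\to\pm\infty$, so all
these exponents have real part $\sigma$. We may then write
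$e^{-\sigma t}q_*^\top p_{v_*}=-\sum_\omega e^{i\omega t}\rho_\omega(t)$.
Collecting terms gives the identity in \eqref{trig}, with the stated location
of the numbers $\sigma+i\omega$, because $0\in\Lambda$ implies
$\Lambda\subset\Lambda+\Lambda$.

Suppose that $f_\omega=0$ with $g_\omega\ne0$. Then $g_\omega^\top v_*$ is a
bounded polynomial, hence a constant. Taking real and imaginary parts shows
that $v_*$ is flat, which is excluded. So some $f_\omega$ is nonzero, and we
let $\Omega$ index the nonzero ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Necessity.} If \eqref{pe} fails, $u$ has a flat limit $v$, and
$b^\top p_v=ct^r$ for some nonzero $b\in E$ and some constant $c$. The function
$t^r=t\cdot t^{r-1}$ is a product of two elements of $\mathcal E$. Thus $q=b$
satisfies \eqref{relation}, and by Lemma~\ref{blind} the system is not u.o.

\medskip\noindent\emph{Construction of $\nu$.} Let $v_*\in L^\infty(\rr)$ be
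not flat. Apply Lemma~\ref{leading} to the function $1$ and the components of
$p_{v_*}$. After subtracting a constant from $L$ we have $L(1)=0$, so that
$L=0$ on the nonzero polynomials. Consider the space
\[
\mathcal V:=\{g^\top p_{v_*}+\rho:\ g\in E_\cc,\ \rho\text{ a polynomial}\}.
\]
The map $L$ takes at most $d$ finite nonzero values on $\mathcal V$. Indeed,
suppose that $d+1$ elements had distinct finite nonzero values. Some nontrivial
linear combination of them has $g=0$, and hence has value $0$ or $-\infty$.
By {\bf L2} and {\bf L3}, its value is one of the $d+1$ given ones, a
contradiction. List the finite nonzero values, completed by zeros if necessary,
as $\nu[v_*]\in\rr^d$. This vector does not depend on the model. We claim that
\begin{equation}\label{key}
\text{if $v_*$ is a limit of $v$, every model for which $v$ is blind resonates
with $\nu[v_*]$.}
\end{equation}
To see this, apply {\bf L1}--{\bf L3} to \eqref{trig}. There are
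$\omega\ne\omega'$ in $\Omega$ such that
\[
\omega+L(f_\omega)=\omega'+L(f_{\omega'}).
\]
The finite numbers $L(f_\omega)$ and $L(f_{\omega'})$ differ, so we may assume
that $L(f_\omega)=\nu_j\ne0$. Then $f_\omega$ is not a polynomial. Hence
$g_\omega\ne0$ and $\lambda:=\sigma+i\omega\in\Lambda$.
If $L(f_{\omega'})=\nu_k\ne0$, then likewise
$\lambda':=\sigma+i\omega'\in\Lambda$, and
$\lambda'-\lambda=i(\nu_j-\nu_k)\ne0$. If $L(f_{\omega'})=0$, write
$\sigma+i\omega'=\lambda'+\lambda''$ with $\lambda',\lambda''\in\Lambda$. Then
$\lambda'+\lambda''-\lambda=i\nu_j\ne0$. This proves \eqref{key}.

\medskip\noindent\emph{Proof of (i).} By Lemma~\ref{flat}, $u^\circ$ is not
flat. Take $\nu:=\nu[u^\circ]$. If the system is not u.o., some $v$ in the hull
of $u$ is blind. Since $u^\circ$ is a limit of $v$, the model resonates with
$\nu$ by \eqref{key}.

\medskip\noindent\emph{Proof of (ii).} Let $\mathcal U$ be the set of inputs on
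$[0,+\infty)$ that are bounded by $\bar u$ and satisfy \eqref{pe} with the given
$\delta,\mu$. It is weak-$*$ compact and contains the restriction to
$[0,+\infty)$ of every $u(t+\cdot)$, $t\ge0$. For each $v\in\mathcal U$ choose
a limit $v_*$, which is not flat. Let $\mathcal K_v$ be the set of models of
size at most $K$ that are $\varepsilon$-detuned from $\nu[v_*]$.

The set $\mathcal K_v$ is compact. Indeed, there are finitely many possible
degrees and the coefficients are bounded. The conditions that define a model
are closed, since $Q_k$ and the roots depend continuously on the coefficients.
Being $\varepsilon$-detuned is also a closed condition, because a left side of
\eqref{res} that is nonzero in the limit is eventually nonzero along the
sequence.

By \eqref{key}, $v$ is blind for no model in $\mathcal K_v$.
Lemma~\ref{standard}(a) gives $T_v,\gamma_v>0$ with
$G_{T_v}(v)\ge2\gamma_vI$ on $\mathcal K_v$. By joint continuity and
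compactness, $v$ has a neighbourhood in $\mathcal U$ on which
$G_{T_v}\ge\gamma_vI$ for all models in $\mathcal K_v$. Cover $\mathcal U$ by
finitely many such neighbourhoods. Let $T$ be the largest of their $T_v$, and
$\gamma$ the smallest of the numbers $\gamma_v/T$. Given $t$, choose one of
these neighbourhoods that contains $u(t+\cdot)$, and let $\nu(t)$ be the
corresponding vector $\nu[v_*]$. Then $W(t,t+T)\ge\gamma I$ on $\mathcal K_v$,
as required.

\medskip\noindent\emph{Proof of (iii) and (iv).} Assume that the system is not
u.o. Take a blind element of the hull of $u$, and a limit $v_*$ of that
element. Then $v_*$ is a limit of $u$, it is not flat, and \eqref{trig} holds.

If $\Lambda\subset\rr$, then $\Omega=\{0\}$, and \eqref{trig} says both $f_0=0$
and $f_0\ne0$. This proves (iii).

In case (iv), write $v_*$ as the limit of $u(t_k+\cdot)$. Along a subsequence,
the translated breakpoints converge locally to a locally finite set. On each
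interval of its complement $v_*$ is a polynomial, because polynomials of
bounded degree form a finite-dimensional space. Every $f_\omega$ is then a
polynomial on that interval. The functions $e^{i\omega t}$ are linearly
independent over the polynomials on any interval, so \eqref{trig} forces every
$f_\omega$ to vanish there. Thus $f_\omega=0$ on $\rr$, a contradiction.
\end{proof}

When $u$ is a finite sum of sinusoids, one may take for $L$ the largest
frequency in the ordinary sense. The $\nu_j$ are then the largest nonzero
signed frequencies of the functions $g^\top u$, $g\in E_\cc$. They are found by
Gaussian elimination on the Fourier coefficients, ordered by decreasing
frequency. For the following motions the non-resonance condition is exact.

\begin{proposition}[sharpness]\label{sharp}
Let $d=2h$, let $b_1,\dots,b_d$ be an orthonormal basis of $E$, and let
$\theta_1,\dots,\theta_h$ be distinct positive numbers. Take $u=\partial^rp$
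with
\[
p(t)=\sum_{j=1}^h\big(\cos(\theta_jt)\,b_{2j-1}+\sin(\theta_jt)\,b_{2j}\big).
\]
Then \eqref{lift} is u.o.\ if and only if the model does not resonate with
$\nu=(\theta_1,-\theta_1,\dots,\theta_h,-\theta_h)$.
\end{proposition}

\begin{proof}
The input is almost periodic. Its limits differ from it only by phases, so none
is flat. The vectors $b_{2j-1}\pm ib_{2j}$ form a basis $g_1,\dots,g_d$ of
$E_\cc$ with $g_j^\top p=e^{i\nu_jt}$. Hence $\nu$ is the vector just
described, and (i) gives sufficiency.

Conversely, $p-p_u$ is a polynomial of degree less than $r$, so $p$ may replace
$p_u$ in \eqref{relation}. If the first equality in \eqref{res} holds with
nonzero sides, then $q=e^{\lambda t}g_j-e^{\lambda't}g_k$ is nonzero and
$q^\top p=0$. If the second holds, then $q=e^{\lambda t}g_j$ gives
$q^\top p=e^{\lambda't}e^{\lambda''t}$. In both cases $u$ is blind.
\end{proof}

\noindent{\bf Remark}: Three further observations delimit the theorem.

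\emph{The count in Corollary~\ref{tide} is optimal within a factor of two for
even $d$.} For $d=2$, a circle described at rate $\theta$ fails exactly for
$\omega\in\{\theta/3,\theta/2,\theta,2\theta\}$. The value $2\theta$ arises
only from the first equality in \eqref{res}, and $\theta/3$ only from the
second, so neither equality can be omitted. With $h$ rationally independent
rates, Proposition~\ref{sharp} gives exactly $4h+4\binom h2=d(d+2)/2$
exceptional frequencies. We have not determined the exact maximum over all
motions.

\emph{For $d\ge2$, no other model can be added to (iii).} Let
$\sigma+i\omega\in\Lambda$ with $\omega>0$, and let $b_1,\dots,b_d$ be an
orthonormal basis of $E$. Put
\[
p=\cos(\omega t)\,b_1+\sin(\omega t)\,b_2+\sum_{j=3}^d\cos(j\omega t)\,b_j,
\qquad q=e^{\sigma t}\big(\cos(\omega t)\,b_2-\sin(\omega t)\,b_1\big).
\]
The smooth periodic input $u=\partial^rp$ satisfies \eqref{pe}, but
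$q^\top p=0$, so it is blind. This failure is not caused by the state
augmentation. The two motions $x=p\pm q$ satisfy \eqref{motion} with the same
input, and they produce the same ranges because $q^\top(p-z_j)=0$.

\emph{Recurrence cannot be removed from (i).} Take $d=2$, $r=1$ and
$u=\partial(\cos\theta\,b_1+\sin\theta\,b_2)$, with
$\dot\theta=\frac12\big(3+\sin\log(1+t)\big)$. The limits of $u$ are velocities
of uniform circular motions, and every rate in $[1,2]$ occurs. None is flat, so
\eqref{pe} holds. For each $\omega\in[1,2]$, a limit with rate $\omega$ is
blind for $\chi=s(s^2+\omega^2)$. Uniform observability therefore fails on a
whole interval of frequencies, which a single vector $\nu$ cannot account for.

\end{document}
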